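# A SHORT PROOF OF ADAPTATION FOR MONOTONE M-ESTIMATES IN HETEROSCEDASTIC LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

AMS subject classifications: Primary 62J05, Secondary 62F35

Key words and phrases. Weighted M-estimates, estimated weights, adaptation, bracketing, monotone estimating equations

**Abstract.** Carroll and Ruppert showed that a regression M-estimate with convex loss, weighted by a root-$N$ consistent fit of a parametric variance model, is asymptotically equivalent to the estimate that uses the true weights. We give a short, self-contained proof under their moment, design and smoothness conditions. It rests on one application of Chebyshev's inequality and on a comparison of the estimating function at two points. Two of the conditions, a bound on the oscillation of the score and the domain of a Lipschitz bound, are taken as the original proof uses them rather than as printed in the 1981 report. Counterexamples show that both corrections are needed.

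**1. Introduction.** Let the observations follow the linear model

$$Y_i=\tau_i+\sigma_i\epsilon_i,\qquad \tau_i=x_i\beta,\qquad i=1,\dots,N. \tag{1.1}$$

The $x_i$ are known row vectors of length $p$, which may depend on $N$. The errors $\epsilon_i$ are independent copies of a variable $\epsilon$ with symmetric distribution $F$. The scales depend on the means through

$$\sigma_i=\exp(h(\tau_i)\theta), \tag{1.2}$$

where $h$ is a known row-vector function and $\theta$ is unknown. To estimate $\beta$, one may first fit (1.2) and then compute an M-estimate with the fitted weights. The main theorem of Carroll and Ruppert (1981, Theorem 1; journal version 1982) says that fitting the weights costs nothing asymptotically. Our references to their statements follow the 1981 report.

The difficulty is that the fitted weights depend on all the data, so the terms of the estimating equation are dependent. Carroll and Ruppert proceed in three stages. They prove a general theorem on perturbed sums, with nine numbered hypotheses, by separate estimates of the mean, the variance and the modulus of continuity of a process. They specialize it to the estimating equation. They then need root-$N$ consistency of the weighted estimate, for which they refer to an argument of Jurečková (1977).

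Later methods address neighbouring problems. The convexity lemmas of Hjort and Pollard (1993) deal quickly with known weights, but the criterion need not be convex in the preliminary estimates. Bianco and Boente (2002) work with random carriers. Portier (2015) allows very general estimated weights, for identically distributed data, by means of Donsker classes.

Our purpose is to prove the theorem with less machinery. First, we confine the parameters to a small cell and let *each observation separately* choose its least favourable value in that cell. This restores independence and raises the mean only slightly. Chebyshev's inequality then controls the whole cell, so no passage from pointwise convergence through equicontinuity is needed. Second, we expand the estimating function at a point that is bounded in probability by construction, and reach the estimate by monotonicity. This removes the consistency proof.

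Neither device is new in itself. Bounding a supremum by a sum of suprema goes back to Wald (1949); see also Huber (1967) and DeHardt (1971). Its closest relative here is Bickel's (1975) use of monotonicity on small cubes in the homoscedastic model. The second device joins Jurečková's monotonicity along rays, Hjort and Pollard's centring at the linear approximation, and the convex combination used by van de Geer (2007). The local parametrization and the finite cover are already in Carroll and Ruppert. What we contribute is the shorter argument obtained by combining these ideas.

**2. Weighted estimates and the adaptation theorem.** Let $\hat\beta_0$ and $\hat\theta$ be any preliminary estimates with

$$N^{1/2}(\hat\beta_0-\beta)=O_p(1),\qquad N^{1/2}(\hat\theta-\theta)=O_p(1), \tag{2.1}$$

and put

$$t_i=x_i\hat\beta_0,\qquad \hat\sigma_i=\exp(h(t_i)\hat\theta). \tag{2.2}$$

As in Carroll and Ruppert, $\rho$ is a convex loss with continuous derivative $\psi$, and $\hat\beta_{opt}$ minimizes $\sum\rho((Y_i-x_ib)/\sigma_i)$ over $b$. With fitted weights, the estimating function at $b=\beta+N^{-1/2}u$ is

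$$U_N(u)=N^{-1/2}\sum_{i=1}^N\frac{x_i'}{\hat\sigma_i}\,\psi\!\left(\frac{Y_i-x_i(\beta+N^{-1/2}u)}{\hat\sigma_i}\right). \tag{2.3}$$

Let $\hat\beta=\beta+N^{-1/2}\hat u$ be any estimate with

$$\|U_N(\hat u)\|\le 2\inf_u\|U_N(u)\|+o_p(1). \tag{2.4}$$

This covers exact roots, unique or not, and the approximate roots admitted in the original proof. Write $d_i=x_i/\sigma_i$ and $Z_N=N^{-1/2}\sum d_i'\psi(\epsilon_i)$, and suppose that

$$S_N=N^{-1}\sum_{i=1}^N d_i'd_i\to S,\qquad S\text{ positive definite}. \tag{2.5}$$

We write $A$ for the constant that Carroll and Ruppert denote by $E\psi'$. It is defined by B2 below, and $\psi$ need not be differentiable.

**Theorem 1** (Carroll and Ruppert). *In the model (1.1)–(1.2), let $\psi$ be continuous and nondecreasing, and let (2.1), (2.5) and B1–B8 below hold. Then every $\hat\beta$ satisfying (2.4) has the expansion*

$$N^{1/2}(\hat\beta-\beta)=(AS)^{-1}Z_N+o_p(1). \tag{2.6}$$

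*Moreover,*

$$N^{1/2}(\hat\beta-\hat\beta_{opt})\xrightarrow{P}0, \tag{2.7}$$

$$N^{1/2}(\hat\beta-\beta)\xrightarrow{\mathcal L}N\big(0,\;A^{-2}E\psi^2(\epsilon)\,S^{-1}\big). \tag{2.8}$$

The conditions keep their original labels. In them, $\psi_{r,s}=\psi((\epsilon+r)(1+s))$.

**B1.** $\psi$ is odd, $F$ is symmetric, $0<E\psi^2(\epsilon)<\infty$, and $A>0$.

**B2.** $E\psi_{r,s}=Ar+o(|r|+|s|)$ as $r,s\to0$.

**B3.** There is a $C_0$ such that, for each $\delta\in(0,1)$ and all sufficiently small $K>0$,
$$E\sup|\psi_{r,s}-\psi_{\bar r,\bar s}|\le C_0K\delta .$$
The supremum is over pairs of points of $[-K,K]^2$ with $|r-\bar r|\le K\delta$ and $|s-\bar s|\le K\delta$.

**B4.** $E(\psi_{r,s}-\psi_{0,0})^2\to0$ as $r,s\to0$.

**B5.** $\max_{i\le N}(\|x_i\|+\|h(\tau_i)\|)=o(N^{1/2})$.

**B6.** $\sum_{i\le N}(\|x_i\|^2+\|h(\tau_i)\|^2)=O(N)$.

**B7.** The $\sigma_i$ have a common positive lower bound.

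**B8.** $h$ is Lipschitz on an interval $I$, possibly infinite, that contains all the $\tau_i$ and, with probability tending to one, all the $t_i$.

The proof occupies Appendices A and B. The wording of B3 and B8 differs from the report, and in both cases it records what the original proof uses.

The report prints B3 with $K\to\infty$ and with the bound $C_0\delta$. Read literally, this gives $\sup|\psi|\le C_0\delta$ for every $\delta$ (take $s=\bar s=\bar r=0$), contrary to B1. The limit $K\to0$ appears in the report's condition (A.4), and the factor $K$ is used in its proof of (A.13).

The report's B8 mentions only the $\tau_i$, although its proof applies the Lipschitz bound at the $t_i$. By B5 and (2.1), $\max|t_i-\tau_i|\to0$ in probability. The clause about the $t_i$ is therefore automatic when the $\tau_i$ stay away from any finite endpoints of $I$.

Appendix C shows that the theorem becomes false if either the factor $K$ or the clause about the $t_i$ is deleted.

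**3. Other variance models and scores.** Carroll and Ruppert note that their results extend to $\sigma_i=H(x_i,\beta,\theta)$, at the price of very complicated statements. With the present proof the statement is short. Take $\hat\sigma_i=H(x_i,\hat\beta_0,\hat\theta)$. In place of B8, assume that $\log H(x_i,\cdot,\cdot)$ has Lipschitz constant $L_i$ on a fixed neighbourhood of $(\beta,\theta)$. Replace $\|h(\tau_i)\|$ by $L_i$ in B5 and B6. Then Theorem 1 still holds.

They also mention redescending scores. If $\psi$ is continuous but not monotone, and the other assumptions hold, then (2.6) and (2.8) remain true for every *root-$N$ consistent* $\hat\beta$ satisfying (2.4). Some such restriction is necessary: when $\psi$ has compact support and $x_i\equiv1$, every sufficiently distant point is a root. Both extensions are verified at the end of Appendix B.

## APPENDIX A

**Lemma A.1.** *Under the assumptions of Theorem 1, for any random vectors $u_N=O_p(1)$,*
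$$U_N(u_N)=Z_N-ASu_N+o_p(1).$$

**Proof of Lemma A.1.** Replace $h$ by a Lipschitz extension of $h|_I$ to the real line. By B8, this changes $U_N$ only on an event of vanishing probability. For $\Delta=(u,v,w)$ put

$$r_i(\Delta)=-N^{-1/2}d_iu,\qquad 1+s_i(\Delta)=\sigma_i\exp\{-h(\tau_i+N^{-1/2}x_iv)(\theta+N^{-1/2}w)\},$$

$$f(\epsilon;r,s)=(1+s)\,\psi((\epsilon+r)(1+s))-\psi(\epsilon)-Ar .$$

At $\hat\Delta=(u_N,\,N^{1/2}(\hat\beta_0-\beta),\,N^{1/2}(\hat\theta-\theta))$ we have $1+s_i=\sigma_i/\hat\sigma_i$, so that

$$U_N(u_N)=Z_N-AS_Nu_N+R_N(\hat\Delta),\qquad R_N(\Delta)=N^{-1/2}\sum_i d_i'\,f(\epsilon_i;r_i(\Delta),s_i(\Delta)).$$

Since $\hat\Delta=O_p(1)$ and $S_N\to S$, it is enough to prove $\sup_B\|R_N\|=o_p(1)$ for each ball $B$ centred at $0$.

*The perturbations.* Let $K_i=CN^{-1/2}(1+\|x_i\|+\|h(\tau_i)\|)$, with $C$ sufficiently large in terms of $B$. Then $N^{-1/2}\|d_i\|\le K_i$ by B7, and

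$$(r_i,s_i)\ \text{ maps } B \text{ into } [-K_i,K_i]^2 \text{ with Lipschitz constant } K_i. \tag{A.1}$$

For $r_i$ this is clear. In the exponent defining $s_i$, the first factor is $O(\|x_i\|+\|h(\tau_i)\|)$ with Lipschitz constant $O(N^{-1/2}\|x_i\|)$. The second factor is $O(1)$ with Lipschitz constant $N^{-1/2}$. This gives a bound of the required order for $\log(1+s_i)$, which vanishes at $\Delta=0$. By B5 it is uniformly bounded on $B$, so exponentiating costs only a constant. By B5 and B6,

$$\max_iK_i\to0,\qquad \sum_iK_i^2\le C_1<\infty. \tag{A.2}$$

*One observation.* Since $\psi$ is monotone and $(\epsilon+r)(1+s)$ is affine in each of $r$ and $s$, the maximum of $|\psi_{r,s}-\psi_{0,0}|$ over $[-K,K]^2$ occurs at one of the four corners. By B4, this maximum tends to zero in $L^2$. As $f=(1+s)(\psi_{r,s}-\psi_{0,0})+s\psi_{0,0}-Ar$, we get

$$E\sup_{[-K,K]^2}f^2\to0\qquad(K\to0). \tag{A.3}$$

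Now fix $\delta\in(0,1)$. Let $K\le1$, let $Q\subset[-K,K]^2$ have diameter at most $K\delta$, and pick $(\bar r,\bar s)\in Q$. On $Q$,

$$|f(\epsilon;r,s)-f(\epsilon;\bar r,\bar s)|\le2|\psi_{r,s}-\psi_{\bar r,\bar s}|+K\delta\,(|\psi_{\bar r,\bar s}|+A). \tag{A.4}$$

Uniformly in $(\bar r,\bar s)$, we have $Ef(\epsilon;\bar r,\bar s)=o(K)$ by B1 and B2, and $E|\psi_{\bar r,\bar s}|=O(1)$ by B4. Hence B3 gives, for all small $K$, all such $Q$ and either sign,

$$E\sup_Q(\pm f)\le C_2K\delta, \tag{A.5}$$

where $C_2$ does not depend on $\delta$.

*The sum.* Fix a coordinate and a sign, and let $c_i$ be that signed coordinate of $N^{-1/2}d_i$. Divide $B$ into finitely many cells $D$ of diameter at most $\delta$, the same for all $N$. On $D$, the corresponding signed coordinate of $R_N$ is at most

$$T_D=\sum_i\ \sup_{\Delta\in D}\ c_i\,f(\epsilon_i;r_i(\Delta),s_i(\Delta)).$$

The terms are independent and $|c_i|\le K_i$. Apply (A.5) and (A.3) to the $i$th term, with $K=K_i$ and $Q=(r_i,s_i)(D)$, as (A.1) and (A.2) permit. For large $N$,

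$$ET_D\le C_2\delta\sum_iK_i^2\le C_1C_2\delta,\qquad \operatorname{Var}T_D\le o(1)\sum_iK_i^2\to0 .$$

By Chebyshev's inequality, $P(\max_DT_D>2C_1C_2\delta)\to0$. Since $\delta$, the coordinate and the sign were arbitrary, $\sup_B\|R_N\|=o_p(1)$. $\square$

## APPENDIX B

**Proof of Theorem 1.** The $\psi(\epsilon_i)$ are independent and identically distributed, with mean zero and finite variance, and $\max_iN^{-1/2}\|d_i\|\to0$. By (2.5) and Lindeberg's theorem,

$$Z_N\xrightarrow{\mathcal L}N(0,\,E\psi^2(\epsilon)\,S). \tag{B.1}$$

Thus $u^*=(AS)^{-1}Z_N$ is $O_p(1)$. Lemma A.1 gives $U_N(u^*)=o_p(1)$, and so $U_N(\hat u)=o_p(1)$ by (2.4). Put

$$z=\frac{\hat u-u^*}{1+\|\hat u-u^*\|}.$$

Then $\|z\|<1$, and $\hat u=u^*+\lambda z$ for some $\lambda\ge1$. Because $\psi$ is nondecreasing, each term of $z'U_N(u^*+\lambda z)$ is nonincreasing in $\lambda$. Applying Lemma A.1 at $u^*+z$, we obtain

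$$o_p(1)=z'U_N(\hat u)\le z'U_N(u^*+z)=-A\,z'Sz+o_p(1).$$

Since $AS$ is positive definite, $z\to0$ in probability. Hence $\hat u-u^*=z/(1-\|z\|)\to0$ in probability, which is (2.6).

The choice $\hat\beta_0=\beta$, $\hat\theta=\theta$ shows that $\hat\beta_{opt}$ also satisfies (2.6), and (2.7) follows. Finally, (2.6) and (B.1) give (2.8). $\square$

**The extensions in Section 3.** The form (1.2) served only to establish (A.1) and (A.2). For general $H$, put $1+s_i=\sigma_i/H(x_i,\beta+N^{-1/2}v,\theta+N^{-1/2}w)$. Both properties then hold for large $N$ with $K_i=CN^{-1/2}(1+\|x_i\|+L_i)$.

Monotonicity entered Lemma A.1 only through (A.3). For bounded continuous $\psi$, and so for redescending $\psi$, (A.3) follows from bounded convergence.

For arbitrary continuous $\psi$ one can separate off the modulus of continuity, as Carroll and Ruppert do. Let $(\bar r_i,\bar s_i)$ be the image of a fixed point of $D$, and let $\omega_i$ be the supremum in B3 for $\epsilon_i$ and $K_i$. By (A.4),

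$$T_D\le\sum_i\Big\{c_if(\epsilon_i;\bar r_i,\bar s_i)+K_i^2\delta\big(|\psi((\epsilon_i+\bar r_i)(1+\bar s_i))|+A\big)\Big\}+2\sum_iK_i\omega_i .$$

By B2 and B4, the first sum has mean $O(\delta)$ and variance $o(1)$. The second is nonnegative, does not depend on $D$, and has mean $O(\delta)$. The inequalities of Chebyshev and Markov now give the lemma. If $\hat u=O_p(1)$, applying it at $u^*$ and at $\hat u$ gives (2.6), and hence (2.8).

## APPENDIX C

These examples justify the wording of B8 and B3. They play no part in the proof.

**Example 1 (B8 without the $t_i$).** Take $\psi(y)=y$, standard normal errors, $x_i=(-1)^i$, $\beta=0$, $\hat\beta_0=1/N$ and $\hat\theta=\theta=1$. Let $h=0$ on $I=[0,\infty)$ and $h=1$ elsewhere. Then $\sigma_i=1$, while $\hat\sigma_i$ alternates between $e$ and $1$. The limiting variance of $N^{1/2}\hat\beta$ is $2(1+e^{-4})/(1+e^{-2})^2>1$, contrary to (2.8).

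**Example 2 (B3 with $K\to0$ and bound $C_0\delta$).** Take scalar parameters $\beta=0$ and $\hat\theta=\theta=-1$. We shall have $h(0)=0$, so that $Y_i=\epsilon_i$.

The design consists of blocks $k=1,2,\dots$, and block $k$ has $2^k$ groups of $n_k$ observations. On the $l$th group of the whole sequence, $x_i=1+1/l$. Each $n_k$ is chosen sufficiently large in terms of $k$ and its predecessors. In particular, the first $k$ blocks contain $N_k\sim2^kn_k$ observations. Put

$$\eta_k=n_k^{-3/4},\qquad a_k=6/\eta_k,\qquad J_k=(n_k/2^k)^{1/2}.$$

*Errors and score.* Let $\epsilon=V+W$, with $V$ and $W$ independent and $W$ uniform on $[-1,1]$. Let $V$ take each value $\pm a_k$ with probability $1/n_k$, and be $0$ otherwise. Let $\psi=\arctan+\phi$, where $\phi$ is odd and continuous, rises linearly by $J_k$ on $[a_k+2,a_k+3]$, and is flat elsewhere on $[0,\infty)$.

Then $E|\epsilon|<\infty$, and $E\psi^2(2|V|+4)<\infty$ because $\sum J_k^2/n_k<\infty$. Dominated convergence gives B4 and the weakened B3. Also

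$$E\psi_{r,s}=\tfrac12E\int_{V+r-1}^{V+r+1}\psi((1+s)y)\,dy$$

vanishes at $r=0$. Its $r$-derivative is jointly continuous near the origin and positive there. So B1 and B2 hold, as do B5–B7 and (2.5).

*Weights.* Number the sets $G$ of groups in block $k$ by $j=1,\dots,2^{2^k}$, and put $b_G=2^{-j}N_k^{-1/2}$. For $i\le N_k$, the point $x_ib_G$ determines both $G$ and the group of $i$. These points are separated from one another and from $0$ by at least $\gamma_kN_k^{-1/2}\gg\eta_k$, where $\gamma_k>0$ depends only on $k$. A sum of disjoint tent functions therefore gives one Lipschitz $h$ on the line with $h(0)=0$ such that, for every $k$, $h(x_ib_G)=\eta_k$ if the group of $i$ is in $G$ and $h(x_ib_G)=0$ otherwise.

For $N=N_k$, let $G$ consist of the groups in block $k$ having no $V_i\le-a_k$. This set is determined by the data. Put $\hat\beta_0=b_G$, and put $\hat\beta_0=0$ for all other $N$. Then (2.1) and B8 hold.

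*Failure of adaptation.* Let $N=N_k$ and $|u|\le N^{1/2}/2$. Write $y_i=\epsilon_i-N^{-1/2}x_iu$, so that $|y_i-V_i|\le2$. If $U_N^0$ denotes (2.3) with the true weights, then

$$U_N(u)-U_N^0(u)=N^{-1/2}\sum_{i\text{ in a group of }G}x_i\{e^{\eta_k}\psi(e^{\eta_k}y_i)-\psi(y_i)\}.$$

The expression in braces is nonnegative when $y_i\ge0$. It is at least $J_k$ when $V_i=a_k$, since then $y_i\le a_k+2$ and $e^{\eta_k}y_i\ge a_k+3$. Any negative $y_i$ in the sum is at least $-a_{k-1}-2$, so its brace is at least $-\Gamma_k\eta_k$, with $\Gamma_k$ independent of $n_k$. The negative terms thus total at most $2\Gamma_k\eta_kN^{1/2}\to0$ in absolute value.

Independently across the groups of block $k$, a group lies in $G$ and contains exactly one $V_i=a_k$ with probability tending to $e^{-2}>1/8$. Since $2^kJ_kN^{-1/2}\to1$, we have $U_N-U_N^0\ge1/9$ throughout $|u|\le N^{1/2}/2$, with probability tending to one.

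On this range $\phi(y_i)$ does not depend on $u$, so $U_N^0$ has Lipschitz constant $4$. If (2.7) and (2.8) held for the exact root $\hat\beta$, then with probability tending to one

$$0=U_N(\hat u)\ge\tfrac19-4N^{1/2}|\hat\beta-\hat\beta_{opt}|>0,$$

a contradiction. $\square$
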